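# BALLAST: ADAPTIVE STRESS TESTS AT EXACTLY MATCHED INTERVENTION EXPOSURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A state-dependent stress test is comparable with independent scheduling when both deliver interventions with the same law. For unknown dynamics, the SameShock audit certifies this for one shock, up to a positive tolerance. We study zero tolerance, assuming an exact simulator that is called afresh in each episode.

Our main procedure, Ballast, gives a stressor's entire shock sequence exactly a prescribed law, for any number of interacting shocks. It needs the stressor's action probabilities and simulator restarts from visited states. With $S$ states, horizon $H$ and $n$ calls per step, it changes the failure risk of a correctly calibrated state-feedback stressor by at most $\sqrt{8HS/n}$. Under this cap on calls, the rate is optimal in the worst case over systems and shock alphabets. A calibration error $\epsilon$ costs at most $\epsilon\log(e/\epsilon)$ as $n\to\infty$, which is sharp for every $\epsilon$.

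For the joint law of one shock's time and pre-shock activity, we prove a dichotomy on finite systems whose time/activity cells all have positive mass. If natural termination depends on the state, a tester that is exact on every system approaches the full known-model optimum. If it does not, no such tester gains anything over independent scheduling.

## 1 INTRODUCTION

A battery controller may survive three load spikes at random times and fail when each arrives at low charge. An adaptive tester looks for such moments (Lin et al., 2017; Lee et al., 2020). Its extra failures are evidence about timing only if it has not also changed how often, how early or how closely together the spikes arrive.

SameShock (Anonymous, 2027) turns this requirement into a contract on the intervention law. It audits a frozen library of one-shock stressors and certifies a mixture within a total-variation tolerance $\epsilon$. Three obstacles remain:

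- At $\epsilon=0$ the audit returns independent scheduling.
- Its shared-path identity covers only the first shock.
- Its confidence radius needs a sample proportional to the number of schedules, which can be exponential in the horizon.

That paper also shows, in a two-slot example, that a rule frozen after calibration cannot be both state-dependent and exact for every calibration sample.

We move the simulation inside the episode. Simulated draws then belong to the tester's own randomization, like its stopping coins. Conditional on everything trained beforehand, episodes are independent and each has exactly the required law. We obtain three results.

1. **Exact schedules for many shocks.** Using simulator restarts, Ballast matches any prescribed schedule law on every system, with any number of calls per step (Theorem 1). On finite systems, polynomially many calls at chosen states suffice to approach the best risk of all matched stressors (Corollary 2).
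2. **The price of exactness.** Both terms in Ballast's loss are necessary in the worst case (Theorem 3). In particular, a 1% schedule tolerance can be worth about 5.6 percentage points of failure risk on a finite system, and no more.
3. **Exact time and activity.** Activity depends on the dynamics, so its target law is itself unknown. A second procedure matches such laws exactly (Theorem 4). For one shock on a finite system with no empty cell, exact testers can recover either all of the known-model gain or none of it (Theorem 5).

## 2 RELATED WORK

**Distribution constraints.** Stopping with a prescribed law is studied for known dynamics by Beiglböck et al. (2018), Bayraktar & Miller (2019) and Källblad (2017), who also considers continuity in that law. Prescribing a whole shock sequence is a form of causal transport (Backhoff et al., 2017). Franzmeyer et al. (2024) constrain the statistical detectability of attacks. We ask for equality of laws when the dynamics can only be sampled.

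**Particle methods.** Ballast runs a bootstrap filter (Gordon et al., 1993) with the live state planted among its particles, an idea from conditional sequential Monte Carlo (Andrieu et al., 2010). Golowich et al. (2026) control particle error by $\chi^2$ divergences under a coverage condition. Our supporting estimate uses maximal leakage (Issa et al., 2020). A capped likelihood-ratio recursion like ours appears in block verification for speculative decoding (Sun et al., 2025), where both laws can be evaluated and a whole draft is seen before any commitment.

**Exactness from samples.** Mechanism design preserves distributions by hiding a live input among replicas (Hartline et al., 2011) and by Bernoulli factories (Dughmi et al., 2017). For a single retained draw, Lee (2026) identifies the least mismatch under a sample cap with an expected distance between empirical laws. Our sample lower bound starts from a reduction of that kind. Lemma 7 adapts smooth Bernoulli factories (Nacu & Peres, 2005; Holtz et al., 2011) and randomized telescoping (Rhee & Glynn, 2015).

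## 3 THE INTERVENTION CONTRACT

A *system* has states $X_1\sim\mu$ and $X_{t+1}\sim P_t(\cdot\mid X_t,W_t)$ for $t\le H$. The controller and any memory are part of the state and kernels. The shock $W_t$ lies in a finite alphabet $\mathcal W$, which may contain "no shock". Failure $Y\in\{0,1\}$ is a function of $X_{H+1}$. For a finite system, $S$ is the number of states.

A *stressor* $g$ chooses $W_t$ from $X_{1:t}$, $W_{1:t-1}$ and private randomness. Write $p_g$ for the law of the schedule $W=W_{1:H}$, and $R_g=\mathbb E_gY$. A *candidate* is a stressor given by probabilities $h_t(a\mid x,w)$ that we can evaluate, where $x$ is the current state and $w$ the earlier shocks.

Fix a schedule law $\nu$ with known conditionals $\nu_t(a\mid w)$. The reference $h_0$ draws from these conditionals without looking at the state, and has risk $R_0$. A stressor is *matched* if $p_g=\nu$. Set

$$V=\sup\{R_g:p_g=\nu\},\qquad \omega(\epsilon)=\epsilon\log(e/\epsilon),\quad \omega(0)=0.$$

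The function $\omega$ is increasing on $[0,1]$.

**Simulator access.** A *tester* does not know $\mu$ or $P_t$. It may draw from them finitely often, almost surely, and it induces a stressor on each system. Theorem 4 uses only complete rollouts. Theorem 1 also restarts from states already seen, including live states. Corollary 2(b) and Theorem 5(b) restart from arbitrary states. Our impossibility results allow this strongest access.

## 4 EXACT MATCHING FOR INTERACTING SHOCKS

### 4.1 PLANTING THE LIVE STATE

An episode begins by *following* a candidate $h$. It may switch permanently to *ballast*, after which it supplies the shocks that following episodes leave unused. Ballast tracks a state law $\rho_t$ and a number $m_t$, the conditional probability of still following.

**Executable procedure.** Start with $\rho_1=\mu$ and $m_1=1$. At step $t$, with earlier shocks $w$:

1. Form a cloud $\Xi_t=(x_1,\dots,x_n)$. If following, put $X_t$ at a uniformly random position and draw the other entries independently from $\rho_t$. Otherwise draw all $n$ entries independently from $\rho_t$.
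2. For each $a\in\mathcal W$, compute
$$f_t(a)=\frac1n\sum_i h_t(a\mid x_i,w),\qquad e_t(a)=\min\{m_tf_t(a),\,\nu_t(a\mid w)\}.$$
3. If following, propose $a\sim h_t(\cdot\mid X_t,w)$ and accept it as $W_t$ with probability $e_t(a)/(m_tf_t(a))$. On rejection, switch to ballast.
4. If in ballast, including just after a switch, draw $W_t$ with probabilities proportional to $\nu_t(a\mid w)-e_t(a)$.
5. With $a=W_t$, update
$$m_{t+1}=\frac{e_t(a)}{\nu_t(a\mid w)},\qquad \rho_{t+1}=\sum_i\frac{h_t(a\mid x_i,w)}{nf_t(a)}\,P_t(\cdot\mid x_i,a).\tag{1}$$
If $f_t(a)=0$, use equal weights in $\rho_{t+1}$.

A draw from $\rho_{t+1}$ selects a parent and simulates one transition. An episode therefore uses at most $nH$ simulator calls and $O(nH|\mathcal W|)$ evaluations of the candidate.

### 4.2 EXACTNESS AND RETAINED RISK

Let $\beta_t(v\mid x,w)$ be the probability that $h$, started at step $t$ from $(x,w)$, produces the remaining schedule $v$. Define

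$$\lambda_t=\max_w\sum_v\sup_x\beta_t(v\mid x,w)-1.$$

This measures how much future shocks reveal about the present state. On a finite system, $\lambda_t\le S-1$. On any system, $\lambda_t+1$ is at most the number of schedules the candidate can produce.

**Theorem 1 (Exact schedule matching).** *For every system on a measurable state space, every candidate $h$, every $\nu$ and every $n\ge1$, Ballast is matched. It can be coupled with $h$ so that their trajectories agree unless it switches. Its switching probability $D$ satisfies*

$$\sqrt D\le\sqrt{\omega(\epsilon)}+(8\kappa)^{1/4},\qquad \epsilon=\mathrm{TV}(p_h,\nu),\quad\kappa=\frac1n\sum_{t=1}^H\lambda_t.\tag{2}$$

*Its risk is therefore within $2\omega(\epsilon)+2\sqrt{8\kappa}$ of $R_h$. For a matched candidate on a finite system, it is within $\sqrt{8HS/n}$.*

Exactness holds because the cloud has the same law in both modes. The loss is small because an episode that has switched keeps absorbing later imbalances. Only new records of a likelihood ratio cause further switches. The procedure needs no knowledge of $\epsilon$ or $\lambda_t$, and the bound needs no mixing assumption.

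Both failure and switching are observed in each episode. Binomial intervals thus certify the matched risk and $D$, and $D$ also bounds the raw candidate's error $\epsilon$ from above.

**Corollary 2 (Comparison with all stressors).** *On finite systems:*

*(a) Every stressor satisfies $R_g\le V+\omega(\mathrm{TV}(p_g,\nu))$.*

*(b) For each $\eta\in(0,1)$, one tester is matched on every system and has risk at least $V-\eta$. Its number of simulator calls is polynomial in $S,H,|\mathcal W|$ and $1/\eta$.*

### 4.3 BOTH LOSSES ARE NECESSARY

**Theorem 3 (Lower bounds).**

*(a) For every $\epsilon\in(0,1)$ and $\zeta>0$, there are a four-state system, a one-shock law $\nu$ and a candidate with $\mathrm{TV}(p_h,\nu)=\epsilon$ and $R_h\ge V+\omega(\epsilon)-\zeta$.*

*(b) There is an absolute $c>0$ with the following property. For all $H,n\ge1$ and even $S\ge4$, there are a law $\nu$ and a family of $S$-state systems with $S/2$ shock types. On one member, a matched candidate has risk $1$. Every tester that is matched on the whole family, and draws at most $n$ simulated states for each step, has risk at most*

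$$1-c\min\{1,\sqrt{HS/n}\}$$

*on that member.*

For small $\eta$, retaining risk to within $\eta$ thus takes $\Theta(HS/\eta^2)$ calls per step in the worst case. Part (a) gives the value of a 1% tolerance: $\omega(0.01)\approx0.056$.

## 5 EXACT MATCHING OF TIME AND ACTIVITY

In this section, all stressors produce only schedules in the support of $\nu$. Let $\alpha$ be the least positive value of $\nu$.

### 5.1 CORRECTING AN UNKNOWN EXPOSURE LAW

An *exposure record* $C$ is a function of the trajectory with $d+1$ possible values, called cells. Let $\Delta_g\in\mathbb R^d$ list the cell probabilities under $g$ minus those under $h_0$, omitting one cell. The contract is $\Delta_g=0$.

**Theorem 4 (Exact exposure matching).** *Fix candidates $h_1,\dots,h_K$ with $K\ge d$, and fix $\eta,\gamma\in(0,1)$. There is a tester that satisfies $\Delta=0$ on every system. Its expected number of rollouts per episode is polynomial in $K,1/\alpha,1/\eta$ and $1/\gamma$. Its trajectory law is within $\eta$ of that of $h_1$, in total variation, whenever the matrix $G=[\Delta_{h_1}\cdots\Delta_{h_K}]$ satisfies*

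$$GG^{\mathsf T}\succeq\gamma^2I,\qquad\|\Delta_{h_1}\|_2\le\frac{\alpha\eta\gamma}{16K}.\tag{3}$$

The other candidates cancel the small error of $h_1$. The required mixture weights depend on the unknown $G$, but the episode law is affine in them. It is therefore enough to estimate them without bias, provided that every estimate defines a valid stressor.

### 5.2 WHEN JOINT MATCHING PERMITS A GAIN

Now take the contract of SameShock. One shock occurs at a time $\tau$ among slots $t_1<\dots<t_J$, each of positive probability under $\nu$. Fix a finite state space with a nonempty set of *inactive* states, which are absorbing and ignore shocks. Let $A_t$ indicate that $X_t$ is active, and put

$$C=(\tau,A_\tau),\qquad V_{\rm joint}=\sup\{R_g:\Delta_g=0\}.$$

A tester is *jointly exact* if $\Delta=0$ for every initial law and all time-dependent kernels of this form.

"Nominal" refers to the process without a shock. Let $s_i$ be the nominal probability of being active at $t_i$. Let $\sigma_i(x)$ be the nominal probability of being active at $t_{i+1}$, given $X_{t_i}=x$. Termination is *state-independent* if, for each $i<J$, $\sigma_i$ is constant on the active states nominally reachable at $t_i$. A system has *margin* $\gamma$ if $\gamma$ times each coordinate vector equals $\Delta_g$ for some stressor $g$.

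**Theorem 5 (All or nothing).**

*(a) If $s_J>0$ and termination is state-independent, every jointly exact tester has risk exactly $R_0$.*

*(b) If $0<s_i<1$ for all $i$ and termination is not state-independent, the system has a positive margin. For all $\eta,\gamma\in(0,1)$, one jointly exact tester has risk at least $V_{\rm joint}-\eta$ on every system with margin $\gamma$. Its expected number of simulator calls is polynomial in $S,H,1/\alpha,1/\eta$ and $1/\gamma$.*

The gap in (a) can be large. Take two equally likely slots and an always-active system in which an observed fair bit names the fatal slot. Then $V_{\rm joint}=1$, yet every jointly exact tester has risk $1/2$. Simulation cannot exclude a very rare termination in any one state, and staying exact under each such alternative removes the gain.

The obstruction is quantitative. Suppose a system's initial law and kernel rows are within $\delta$, in total variation, of a system covered by (a). A jointly exact tester making $N$ calls on average then gains at most $\delta(N+2H+2)$ over $R_0$ (Appendix A.7).

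## 6 DISCUSSION

All guarantees assume that the simulator and the live system have the same law. Exactness averages over the fresh draws within an episode, so it is consistent with SameShock's impossibility result for frozen rules.

Ballast runs efficiently once a candidate is given. Corollary 2(b) and Theorems 4 and 5 bound simulator calls only, and we do not claim polynomial arithmetic for them. Theorem 4 depends on $1/\alpha$ and the number of cells, so it does not give polynomial-cost activity matching for unboundedly many shocks. Theorem 3(b) concerns a hard cap at each step. Theorem 5 does not classify systems with an empty cell beyond those in part (a). We report no experiments.

## 7 CONCLUSION

With an exact, restartable simulator, a schedule contract needs neither a tolerance nor a limit on the number of shocks, and Ballast enforces it at the optimal worst-case loss. A one-shock time/activity contract can also be enforced exactly. On finite systems with no empty cell, whether any gain survives is decided by whether natural termination depends on the state.

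## A COMPLETE PROOFS

### A.1 Two facts about finite systems

**Reduction to candidates** (Derman & Strauch, 1966). Given a stressor $g$, set
$$h_t(a\mid x,w)=\mathbb P_g(W_t=a\mid X_t=x,\,W_{1:t-1}=w),$$
using the reference on null events. By induction, each pair $(X_t,W_{1:t})$ has the same law under $g$ and $h$. Hence so do $W$, $Y$ and $(\tau,A_\tau)$. Candidates form a compact set on which these laws are continuous, so the maxima used below are attained.

**Fitting a model.** Draw $N$ samples from $\mu$ and from each kernel row. By Hoeffding's inequality and a union bound over subsets, an empirical row has total-variation error above $u$ with probability at most $2^Se^{-2Nu^2}$. Take $u=\zeta/(H+1)$. With polynomially many draws in $S,H,|\mathcal W|,1/\zeta,1/\eta$, all rows are this accurate with probability at least $1-\eta/3$. Call this the *good event*. On it, stepwise coupling shows that every stressor's true and fitted trajectory laws differ by at most $\zeta$.

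### A.2 Proof of Theorem 1: exactness

Let $\mathcal G_t$ be generated by $(\Xi_s,W_s)_{s<t}$. It determines $m_t$ and $\rho_t$. Let $F_t$ be the event of no switch before step $t$. We show by induction that

$$\mathbb P(F_t,\,X_t\in dx\mid\mathcal G_t)=m_t\,\rho_t(dx).\tag{4}$$

This holds at $t=1$. Assume it at $t$. Given $\mathcal G_t$, the cloud has law $\rho_t^{\otimes n}$ both on $F_t$ and on its complement. On $F_t$, the position $I$ of the live state is uniform and independent of the cloud. Thus $\mathbb P(F_t,I=i\mid\mathcal G_t,\Xi_t)=m_t/n$, and

$$\mathbb P(F_{t+1},\,I=i,\,W_t=a\mid\mathcal G_t,\Xi_t)=e_t(a)\,\frac{h_t(a\mid x_i,w)}{nf_t(a)},\tag{5}$$

read as zero if $f_t(a)=0$.

Summing over $i$ gives $e_t(a)$. The remaining probability is $1-\sum_ae_t(a)$, and step 4 assigns exactly $\nu_t(a\mid w)-e_t(a)$ of it to $a$. Therefore
$$\mathbb P(W_t=a\mid\mathcal G_t,\Xi_t)=\nu_t(a\mid w).$$
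Dividing (5) by this probability and applying the live transition gives (4) at $t+1$. The displayed conditionals give $W\sim\nu$.

For the coupling, run an episode of $h$ and use its states and actions as Ballast's live states and proposals until the first rejection. The two trajectories agree on $F_{H+1}$. By (4), $D=1-\mathbb E\,m_{H+1}$.

### A.3 Proof of Theorem 1: the switching probability

Consider three laws for the record $(\Xi_t,W_t)_{t\le H}$. All draw $\Xi_t\sim\rho_t^{\otimes n}$, with $\rho_t$ given by (1). They draw $W_t$ as follows:

- under $\mathsf N$, from $\nu_t(\cdot\mid w)$;
- under $\mathsf Q$, from the conditional of $p_h$ given $w$;
- under $\mathsf M$, from $f_t$.

By A.2, $\mathsf N$ is the law of Ballast's record. Under $\mathsf N$ and $\mathsf Q$, the clouds have the same conditional law given $W$. Hence $\mathrm{TV}(\mathsf Q,\mathsf N)=\epsilon$.

**Lemma 6.** $\mathrm{KL}(\mathsf M\,\|\,\mathsf Q)\le\kappa$.

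*Proof.* Let $b_t(v)$ and $\hat b_t(v)$ be the averages of $\beta_t(v\mid\cdot,w)$ over $\rho_t$ and over the cloud, respectively. Set $b_{H+1}=1$. Then $b_1=p_h$ and
$$\mathbb E[\hat b_t(v)\mid\mathcal G_t]=b_t(v),\qquad \hat b_t(av)=f_t(a)\,b_{t+1}(v),$$
where $b_{t+1}$ is computed with $W_t=a$.

Backward induction with these identities shows that, under $\mathsf M$, the suffix $W_{t:H}$ has law $\hat b_t$ given $(\mathcal G_t,\Xi_t)$, and law $b_t$ given $\mathcal G_t$. In particular, $W\sim p_h$ and $\mathsf M\ll\mathsf Q$. The second identity also telescopes:
$$\frac{d\mathsf M}{d\mathsf Q}=\frac{\prod_tf_t(W_t)}{p_h(W)}=\prod_{t=1}^H\frac{\hat b_t(W_{t:H})}{b_t(W_{t:H})}.$$

By Jensen's inequality, the logarithm of factor $t$ has $\mathsf M$-expectation, given $\mathcal G_t$, at most
$$\log\sum_{v:\,b_t(v)>0}\frac{\mathbb E[\hat b_t(v)^2\mid\mathcal G_t]}{b_t(v)}=\log\Big(1+\frac1n\sum_{v:\,b_t(v)>0}\frac{\mathrm{Var}_{\rho_t}\beta_t(v\mid\cdot,w)}{b_t(v)}\Big).$$
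Each variance is at most $b_t(v)\sup_x\beta_t(v\mid x,w)-b_t(v)^2$. The expression is therefore at most $\lambda_t/n$. Sum over $t$. □

Let $Z_t=\prod_{s\le t}f_s(W_s)/\nu_s(W_s\mid W_{1:s-1})$, with $Z_0=1$, and let $Z_t^*=\max_{0\le s\le t}Z_s$. Induction in (1) gives $m_{t+1}=Z_t/Z_t^*$. Under $\mathsf M$ the ratio may be infinite, and we set $1/\infty=0$. Then

$$D=1-\mathbb E_{\mathsf N}\frac{Z_H}{Z_H^*}=\mathbb E_{\mathsf M}\Big[1-\frac1{Z_H^*}\Big]=\int_0^1\mathsf M(E_u)\,du,\tag{6}$$

where $E_u$ is the event that, for some $t$,
$$(1-u)\prod_{s\le t}f_s(W_s)>\prod_{s\le t}\nu_s(W_s\mid W_{1:s-1}).$$
Splitting by the first such $t$ gives $\mathsf N(E_u)\le(1-u)\mathsf M(E_u)$.

Put $z=\mathsf M(E_u)$ and $q=\mathsf Q(E_u)$. If $q<z$, Lemma 6 and data processing give
$$\kappa\ge z\log(z/q)-z+q\ge\frac{(z-q)^2}{2z}.$$
So $z-q\le\sqrt{2\kappa z}$ in all cases, and
$$uz\le\mathsf M(E_u)-\mathsf N(E_u)\le\sqrt{2\kappa z}+\epsilon.$$
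Solving this quadratic inequality in $\sqrt z$, and using $z\le1$, gives
$$\sqrt z\le\min\{1,\sqrt{\epsilon/u}\}+\min\{1,\sqrt{2\kappa}/u\}.$$
The squares of the two terms integrate over $(0,1)$ to $\omega(\epsilon)$ and to at most $\sqrt{8\kappa}$. Minkowski's inequality in (6) proves (2). The risk bounds follow from the coupling. □

### A.4 Proof of Corollary 2

(a) Replace $g$ by a candidate as in A.1. For every $n$, Ballast induces a matched stressor, so $V\ge R_g-D$. Let $n\to\infty$ in (2).

(b) Fit a model to accuracy $\zeta$. Choose a candidate $h$ of greatest fitted risk among those whose fitted schedule law is within $\zeta$ of $\nu$. The reference is always feasible. Run Ballast on $h$. The result is matched whatever the fit.

On the good event, a true optimizer is feasible. Hence $R_h\ge V-2\zeta$ and $\mathrm{TV}(p_h,\nu)\le2\zeta$. The total loss is at most
$$\eta/3+2\zeta+2\omega(2\zeta)+2\sqrt{8HS/n}.$$
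This is at most $\eta$ for $n=\lceil288HS/\eta^2\rceil$ and $\zeta$ a small absolute multiple of $\eta^2$. □

### A.5 Proof of Theorem 3

**(a)** Take $H=k+2$. An alarm sounds at a time $T$ unaffected by the shocks. It has probability $(1-\epsilon)/k$ at each of $2,\dots,k+1$ and probability $\epsilon$ at $k+2$. The four states are *waiting*, *alarm*, *hit* and *missed*. Failure means a shock at time $T$.

Let $\nu$ place one shock at step $1$ with probability $\epsilon$, and at each of $2,\dots,k+1$ with probability $(1-\epsilon)/k$. Shocking at the alarm has risk $1$ and schedule error $\epsilon$.

Write $y_t=\mathbb P(T\ge t)$. For $2\le t\le k+1$, a matched stressor has $\mathbb P(\tau\ge t)=y_t-\epsilon$. The event $\{\tau\ge t\}$ is decided before $X_t$ is drawn, so
$$\mathbb P(\tau=T=t)\le\mathbb P(\tau\ge t,T\ge t)\,\frac{\mathbb P(T=t)}{y_t}\le\Big(1-\frac\epsilon{y_t}\Big)\frac{1-\epsilon}k.$$
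No other step contributes. As $k\to\infty$, the sum of these bounds tends to $\int_\epsilon^1(1-\epsilon/y)\,dy=1-\omega(\epsilon)$.

**(b)** Put $k=S/2$, and let $\nu$ be uniform on $\{1,\dots,k\}^H$. The state consists of a symbol $x_t$ and a flag. The symbols are independent, with unknown laws $\theta_t$. The flag records whether every earlier shock equalled its symbol, and failure means $W_t=x_t$ for all $t\le H$. When each $\theta_t$ is uniform, copying the symbol is matched and has risk $1$.

*Reduction to empirical laws.* Give the tester $n$ independent draws from each $\theta_t$ in advance. These let it reproduce all permitted simulator calls. Let $N_t$ be the symbol counts in these draws together with the live $x_t$.

By sufficiency, $\mathbb P(W=w\mid N_{1:H})$ does not depend on $\theta$. Its expectation is $k^{-H}$ for every $\theta$. Products of multinomial probabilities are linearly independent as functions of $\theta$, so this conditional probability equals $k^{-H}$.

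Given the counts, the live symbols are independent with laws $N_t/(n+1)$. At uniform $\theta$, the risk therefore satisfies
$$R\le\mathbb E\sum_w\min\Big\{k^{-H},\prod_t\frac{N_t(w_t)}{n+1}\Big\}=\mathbb E\min\{1,L_H\}.$$
Here $L_j=B_1\cdots B_j$, and the $B_t$ are independent copies of $\frac k{n+1}\mathrm{Bin}(n+1,1/k)$. They have mean $1$ and variance $v=(k-1)/(n+1)\ge S/(8n)$. Since $L$ is a martingale,
$$1-R\ge\tfrac12\mathbb E|L_j-1|\qquad(j\le H).$$

*Anti-concentration.* If $v\ge1$, then $1-R\ge\mathbb P(B_1=0)\ge(1-1/k)^{k-1}\ge1/e$.

If $v<1$, take $j=\min\{H,\lfloor1/v\rfloor\}$, so that $\min\{Hv,1/2\}\le jv\le1$. The binomial has variance $\varsigma^2=(1-1/k)^2/v\ge1/4$ and fourth central moment at most $\varsigma^2+3\varsigma^4$. It follows that $\mathbb E(B_1-1)^4\le7v^2$ and $\mathbb EB_1^4\le1+24v$.

Put $U=L_j-1$. Then $\mathbb EU^2=(1+v)^j-1\ge jv$. Burkholder's (1973) inequality bounds the $L^4$ norm of a martingale by an absolute multiple of that of its square function. Hence, for an absolute $c_1$,
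$$\|U\|_4^2\le c_1\sum_{t\le j}\|L_{t-1}\|_4^2\,\|B_t-1\|_4^2\le c_1\sqrt7\,e^{12}\,jv.$$
Hölder's inequality gives $\mathbb E|U|\ge(\mathbb EU^2)^{3/2}/\|U\|_4^2\ge c_2\sqrt{jv}$ for an absolute $c_2>0$. This proves the bound. □

### A.6 Proof of Theorem 4

**Lemma 7 (Unbiased estimates near the range).** *Let $F$ be a $C^3$ map from a neighborhood of $[-1,1]^p$ to $\mathbb R^K$. Suppose its second and third derivatives on the cube have norm at most $B$, with Euclidean inputs and $\ell_1$ outputs. Given independent, identically distributed observations in the cube with mean $\theta$, there is an unbiased estimator of $F(\theta)$ that always lies within $\ell_1$ distance $\zeta$ of $F([-1,1]^p)$. It uses $O(p(1+B/\zeta))$ observations in expectation.*

*Proof.* Take a sample of size $N$, with mean $\bar\xi$ and covariance $\Sigma$ computed with divisor $N-1$. Let $U_k^N$ be the average of $F(\text{subsample mean})$ over all subsamples of size $k$. Its expectation $u_k$ does not depend on $N$, and $u_k\to F(\theta)$ by the law of large numbers.

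Given the sample, a random subsample mean has expectation $\bar\xi$ and covariance $(1/k-1/N)\Sigma$. Each coordinate deviates by more than $y$ with probability at most $2e^{-ky^2/2}$, by Hoeffding's (1963) bound for sampling without replacement. Taylor's theorem gives, for every sample,
$$U_k^N=F(\bar\xi)+\tfrac12\Big(\frac1k-\frac1N\Big)\langle F''(\bar\xi),\Sigma\rangle+O\big(B(p/k)^{3/2}\big).$$

Both explicit terms cancel in
$$T_k=2U_{4k}^{4k}-3U_{2k}^{4k}+U_k^{4k}.$$
Thus $\|T_k\|_1=O(B(p/k)^{3/2})$ for every sample, and
$$\mathbb ET_k=(2u_{4k}-u_{2k})-(2u_{2k}-u_k).$$

Independently draw $I\ge0$ with probabilities $a_i=(1-2^{-3/2})2^{-3i/2}$, and output
$$2U_{2k}^{2k}-U_k^{2k}+T_{2^Ik}/a_I.$$
Its expectation telescopes to $F(\theta)$. For $k\ge p$, it is always within $O(Bp/k)$ of a value of $F$ on the cube. Its expected sample size is $O(k)$, because $\sum_i2^ia_i<\infty$. Take $k$ to be a large multiple of $p(1+B/\zeta)$. □

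**Signed mixtures.** The *plan* of a candidate is
$$\pi(w_{1:t};x_{1:t})=\prod_{s\le t}h_s(w_s\mid x_s,w_{1:s-1}).$$
It equals $1$ at $t=0$, and summing over $w_t$ gives its value at $t-1$. Any nonnegative array with these two properties defines a stressor through successive ratios. The trajectory law is linear in the plan.

For $y\in\mathbb R^K$, consider
$$\pi^y=\pi_0+\sum_jy_j(\pi_j-\pi_0),$$
where $\pi_j$ is the plan of $h_j$. It has both properties and vanishes on prefixes outside the support of $\nu$. On the other prefixes, $\pi_0\ge\alpha$ and $|\pi_j-\pi_0|\le1$. Writing $\mathbf e_1$ for the first coordinate vector, $\pi^y$ is therefore a stressor whenever

$$y=c\,\mathbf e_1+u,\qquad0\le c\le1,\qquad\|u\|_1\le(1-c)\alpha.\tag{7}$$

Its deviation is $Gy$.

**Smooth weights.** Put $r=\alpha\eta\gamma/(16K)$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$. For any $d\times K$ matrix $G$, define

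$$F(G)=\Big(1-\frac\eta2\Big)\,\chi\Big(\frac{\|G\mathbf e_1\|_2^2}{r^2}\Big)\,\chi\Big(\frac{\gamma^2\,\mathrm{tr}[(GG^{\mathsf T})^{-1}]}d\Big)\,\big(\mathbf e_1-G^{\mathsf T}(GG^{\mathsf T})^{-1}G\mathbf e_1\big),$$

with $F=0$ when $GG^{\mathsf T}$ is singular. Then $GF(G)=0$ for every $G$.

On the closed support of $F$, the least singular value of $G$ is at least $\gamma/(2\sqrt d)$, and $\|G\mathbf e_1\|_2\le2r$. So $F$ vanishes near singular matrices and is smooth everywhere. By the chain rule and the derivative formula for a matrix inverse, its first three derivatives on $[-1,1]^{d\times K}$ are bounded by a polynomial in $K,1/\gamma,1/r$. On the support we also have
$$\|G^{\mathsf T}(GG^{\mathsf T})^{-1}G\mathbf e_1\|_1\le\frac{4\sqrt{Kd}\,r}\gamma\le\frac{\alpha\eta}4.\tag{8}$$

**The tester.** One rollout of each of $h_0,\dots,h_K$ gives a matrix of indicator differences in $[-1,1]^{d\times K}$ with mean $G$. Apply Lemma 7 with $\zeta=\alpha\eta/4$ to obtain $\hat y$. By (8), $\hat y$ has the form (7), with $c\le1-\eta/2$ and $\|u\|_1\le\alpha\eta/2$. Run $\pi^{\hat y}$ in the live episode.

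Since $\mathbb E\hat y=F(G)$, the tester has deviation $GF(G)=0$ on every system. Under (3), both cutoffs equal $1$. Its trajectory law is then within $\eta/2+\alpha\eta/4\le\eta$ of that of $h_1$. Lemma 7 gives the cost. □

### A.7 Proof of Theorem 5

**(a)** State-independent termination means that $\sigma_i=s_{i+1}/s_i$ on reachable active states. Hence $\Lambda_i=A_{t_i}/s_i$ is a nominal martingale with mean $1$.

Fix $i<J$ and an active state $x$ reachable at $t_i$. Perturb only the no-shock row at $(t_i,x)$, by mixing it with weight $\delta$ on an inactive state. No new active state becomes reachable. Keep the original numbers $s_j$ in the definition of $\Lambda$. Its only nonzero conditional drift is now $-\delta/s_i$, at slot $i$ on $\{X_{t_i}=x\}$.

For any stressor, write $\tau=t_I$. Summing the increments of $\Lambda$ up to $I$ gives
$$\mathbb E_\delta\Lambda_I=1-\frac\delta{s_i}\,\mathbb P_\delta(I>i,\,X_{t_i}=x).$$
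The variable $\Lambda_I$ is a function of $(\tau,A_\tau)$. A jointly exact tester and the reference therefore have the same value of $\mathbb P_\delta(I>i,X_{t_i}=x)$ for every $\delta\in(0,1)$.

Couple the runs on the original and perturbed systems draw by draw. The original run makes finitely many draws almost surely, so the probability of any disagreement tends to zero with $\delta$. Thus, on the original system, the tester and the reference agree on
$$\mathbb P(I>i,\,X_{t_i}=x)\qquad\text{for all }i\text{ and all active }x.$$
For $i=J$ or unreachable $x$, both values are zero.

Active states are reached only from active states. Propagating to the next slot shows that the two also agree on $\mathbb P(I\ge i,X_{t_i}=x)$, the case $i=1$ being immediate. By subtraction, they agree on $\mathbb P(I=i,X_{t_i}=x)$.

Let $c_i(x)$ be the failure probability after a shock at $(t_i,x)$, minus that without any shock. Inactive states ignore shocks, so the risk of any stressor is the nominal risk plus
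$$\sum_i\sum_{x\text{ active}}c_i(x)\,\mathbb P(I=i,X_{t_i}=x).$$
The tester's risk is therefore $R_0$.

For the quantitative remark, couple the nearby system to this one. Each draw causes a first disagreement with probability at most $\delta$. The tester's risk changes by at most $\delta(N+H+1)$, and the reference's by at most $\delta(H+1)$.

**(b)** Here $d=2J-1$. We first show that the deviations span $\mathbb R^d$. Otherwise some nonconstant function $\ell(i,a)$ on the cells has the same expectation under all stressors.

Compare always shocking at slot $i+1$ with the rule that shocks at slot $i$ if $X_{t_i}=x$, and at slot $i+1$ otherwise. For every reachable $x$, with activity $A(x)$, this gives
$$\ell(i,A(x))=\mathbb E_{\rm nom}[\ell(i+1,A_{t_{i+1}})\mid X_{t_i}=x].$$
Since $s_i<1$, an inactive state is reachable, so $\ell(i,0)=\ell(i+1,0)$. Subtract this common value from $\ell$. For reachable active $x$ we obtain
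$$\ell(i,1)=\sigma_i(x)\,\ell(i+1,1).$$
At some slot $\sigma_i$ takes two values, which forces $\ell(i,1)=\ell(i+1,1)=0$. Since $s_J>0$, each $\sigma_j$ is positive at some reachable active state. The zero therefore propagates to every slot, contradicting the choice of $\ell$.

Choose candidates whose deviations form a basis. By (7) with $c=0$, all sufficiently small linear combinations of these deviations are attained by stressors. The margin is thus positive.

To construct the tester, fit a model to accuracy $\zeta$ and choose candidates in it as follows:

- $h_1$ maximizes fitted risk subject to a fitted deviation of at most $2\zeta$ in each coordinate.
- For $1\le j\le d$, $h_{j+1}$ has fitted deviation within $2\zeta$ of $\gamma\mathbf e_j$ in each coordinate. If none exists, use the reference.

Apply Theorem 4 to these candidates with parameters $\eta/3$ and $\gamma/2$. The resulting tester is jointly exact whatever the fit.

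Suppose the system has margin $\gamma$ and the good event holds. True and fitted deviations then differ by at most $2\zeta$ in each coordinate. So all the requested candidates exist, and
$$R_{h_1}\ge V_{\rm joint}-2\zeta,\qquad\|\Delta_{h_1}\|_2\le4\zeta\sqrt d.$$
The last $d$ columns of $G$ differ from $\gamma I$ by at most $4d\zeta$ in operator norm.

Take $\zeta=\alpha\eta\gamma/(400(d+1)^2)$. Then (3) holds with the stated parameters, and the total loss is at most $\eta/3+2\zeta+\eta/3\le\eta$. Since $d<2H$ and a rollout uses $H+1$ calls, A.1 and Theorem 4 give the claimed cost. □
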